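# Small Regression Ensembles from Continuous Base Learners: The Exact Exponent of the Number of Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear program for regression ensembles of Rätsch, Demiriz and Bennett when the base learner depends continuously on the weighting of the $N$ training patterns. A single hypothesis is then as good as anything column generation can guarantee, but it may be hard to find. We ask how many calls to a $\Lambda$-Lipschitz base learner are needed to find an ensemble of $k$ hypotheses that meets this guarantee to a fixed accuracy. Let $d=\lfloor (N-2)/k\rfloor$. For deterministic algorithms, fixed $N$ and growing $\Lambda$, the number of calls is bounded if $d=0$, logarithmic if $d=1$, and $\Lambda^{d-1}$ up to logarithmic factors if $d\ge2$. For any fixed number of parallel rounds we determine it up to a constant factor. The lower bound also settles the deterministic query exponent of the approximate Sperner problem: up to logarithmic factors, finding $d+1$ colors in a cell of a simplex of any fixed dimension is as hard as finding them in a $d$-dimensional face.

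**Keywords:** Ensemble Learning, Regression, Sparseness, Query Complexity, Sperner's Lemma

## 1. Introduction

A boosting-type algorithm hands weightings $\mathbf p$ of the training set to a base learner $L$ and combines the hypotheses $h_{\mathbf p}$ that come back. Rätsch, Demiriz and Bennett (2002) turned this into a semi-infinite linear program for regression, with one dual constraint for each weighting. They proved that $N$ hypotheses suffice for $N$ patterns. To exclude a duality gap they suggested two conditions: that $L$ has finitely many outputs, or that $h_{\mathbf p}$ is continuous in $\mathbf p$.

The second condition has a strong side effect. By a standard fixed point argument, a continuous learner has a weighting whose hypothesis alone achieves the guarantee of the whole ensemble. For such a learner, the benefit of a large ensemble is that it is easier to find. This raises the question we answer here: *how many calls to the base learner does each additional member of the ensemble save?*

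The answer is a staircase. Table I shows it for $N=14$, in terms of the Lipschitz constant $\Lambda$ of the learner. About half of the hypotheses can be dropped at a logarithmic price. Below that point the price is polynomial, with an integer exponent.

*Table I.* Calls needed for an ensemble of size $k$ when $N=14$. Powers of $\Lambda$ are exact up to logarithmic factors.

| $k$ | 1 | 2 | 3 | 4 | 5–6 | 7–12 | $\ge13$ |
|---|---|---|---|---|---|---|---|
| calls | $\Lambda^{11}$ | $\Lambda^5$ | $\Lambda^3$ | $\Lambda^2$ | $\Lambda$ | $\log\Lambda$ | $1$ |

Section 2 reviews earlier work. Section 3 sets up the problem and states the main theorem. Section 4 gives the algorithm. Section 5 proves the matching lower bounds, which are the main contribution. Table II collects the notation.

*Table II.* Notation

| Symbol | Meaning |
|---|---|
| $N$, $\mathbf y$ | number of patterns, vector of targets |
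| $C$, $\nu$ | regularization and tube parameters |
| $\mathbf p$, $\mathcal P$, $h_{\mathbf p}$ | a weighting, the set of weightings, the hypothesis returned |
| $k$, $d$ | ensemble size, $\lfloor (N-2)/k\rfloor$ |
| $\Lambda$, $\tau$, $r$ | Lipschitz constant, accuracy, number of rounds |
| $\lVert\cdot\rVert$ | the maximum norm |
| $c$, $K$ | positive constants that depend only on the fixed parameters |

## 2. Previous Work

### 2.1. Sparse Ensembles

Bounds of about $N$ on the size of an $\ell_1$-regularized solution appear in Rätsch et al. (2002) and Rosset et al. (2007). They make no use of continuity in $\mathbf p$. Breiman (1996) observed that bagging gains little from stable learners. Karbasi and Larsen (2024) study the trade-off between rounds and calls in boosting for classification.

Outside boosting, the contrast between one point and a mixture of points is well known. Foster and Hart (2021) obtain a single point from a fixed point theorem in the continuous case, and a small mixture from the minimax theorem in general. Zhang et al. (2025) show that variational inequalities become tractable when mixtures are allowed. These results correspond to the two ends of Table I.

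### 2.2. Fixed Points and Sperner's Lemma

Hirsch, Papadimitriou and Vavasis (1989) proved query lower bounds for Brouwer fixed points by hiding the end of a long path. On a $d$-dimensional grid of side $M$, with $d\ge 2$, the complexity is $\Theta(M^{d-1})$ for deterministic algorithms (Chen & Deng, 2008) and for randomized ones (Chen & Teng, 2007). The same deterministic bound holds for finding a cell with all $d+1$ colors in a Sperner coloring (Deng et al., 2011). Brânzei and Li (2022) determined the complexity of fixed points for a constant number of rounds. These results correspond to $k=1$.

For $k>1$ we need the harder statement that even a cell with *few* of the colors is difficult to find. The closest result is due to Gao, Roghani, Rubinstein and Saberi (2024). They show that finding three out of $n$ colors is PPAD-complete and needs $M^{\Omega(1/n)}$ queries for fixed $n$. This exponent tends to zero as $n$ grows. We obtain the exact deterministic exponent for every number of colors sought, and it does not depend on $n$ (Corollary 10).

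## 3. Ensembles from a Continuous Base Learner

### 3.1. The Regression Problem

We identify a hypothesis with the vector of its values on the training inputs. Hypotheses and targets lie in $[-1,1]^N$. For $C>0$ and $\nu\in(0,1]$, the weightings form the polytope

$$\mathcal P=\Big\{\mathbf p\in\mathbb R^N \;\Big|\; \sum_i p_i=0,\ \|\mathbf p\|_1\le C\nu,\ \|\mathbf p\|\le C/N\Big\}.$$

Take problem (7) of Rätsch et al. (2002) and minimize over the bias, the tube size and the slack variables. By linear programming duality, the objective of an ensemble $\sum_t\alpha_th_t$ becomes

$$R=\|\boldsymbol\alpha\|_1+\max_{\mathbf p\in\mathcal P}\Big\langle \mathbf p,\ \mathbf y-\sum_t\alpha_th_t\Big\rangle. \tag{1}$$

A base learner is a map $L:\mathbf p\mapsto h_{\mathbf p}$ on $\mathcal P$. Column generation can stop only at a weighting whose *edge* $\langle h_{\mathbf p},\mathbf p\rangle$ is at most 1, and its objective is then $\langle\mathbf y,\mathbf p\rangle$. Its guarantee is therefore

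$$\Omega_L=\sup\{\langle\mathbf y,\mathbf p\rangle \mid \mathbf p\in\mathcal P,\ \langle h_{\mathbf p},\mathbf p\rangle\le1\}.$$

If $L$ finds a violated dual constraint whenever there is one, then $\Omega_L$ is the optimal value of the semi-infinite program. We do not assume this.

### 3.2. One Hypothesis Suffices

Put $\mathcal P_v=\{\mathbf p\in\mathcal P\mid\langle\mathbf y,\mathbf p\rangle=v\}$ for $v>0$. If $\mathcal P_v$ is empty, then the empty ensemble has $R<v$. If $v>\Omega_L$, then every weighting in $\mathcal P_v$ has edge greater than 1.

**Lemma 1 (Reduction to a slice).** *Let $f$ be a convex combination of hypotheses, and let $0<\kappa\le1$. If $\langle f,\mathbf q\rangle\ge\kappa$ for all $\mathbf q\in\mathcal P_v$, then some nonnegative multiple of $f$ has $R\le v/\kappa$.*

*Proof.* By duality, the best multiple has objective $\max\{\langle\mathbf y,\mathbf p\rangle\mid\mathbf p\in\mathcal P,\ \langle f,\mathbf p\rangle\le1\}$. Suppose a feasible $\mathbf p$ has value $t>v$. Then $v\mathbf p/t\in\mathcal P_v$, so $1\ge\langle f,\mathbf p\rangle\ge\kappa t/v$. $\square$

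We use the theorem of Hartman and Stampacchia (1966): if $G$ is a continuous map from a nonempty compact convex set $S\subset\mathbb R^N$ to $\mathbb R^N$, then some $\mathbf p^*\in S$ satisfies

$$\langle G(\mathbf p^*),\mathbf q-\mathbf p^*\rangle\ge0\quad\text{for all }\mathbf q\in S. \tag{2}$$

**Proposition 2 (A single hypothesis).** *If $L$ is continuous on $\mathcal P\setminus\{\mathbf 0\}$, then some ensemble of at most one hypothesis has $R\le\Omega_L$.*

*Proof.* If $\mathcal P_v$ is empty for all $v>\Omega_L$, take the empty ensemble. Otherwise $\Omega_L>0$, because all edges near $\mathbf 0$ are below 1.

For $v$ slightly above $\Omega_L$, apply (2) to $L$ on $\mathcal P_v$. This gives $\langle h_{\mathbf p^*},\mathbf q\rangle\ge\langle h_{\mathbf p^*},\mathbf p^*\rangle>1$ on $\mathcal P_v$. By Lemma 1, some $\alpha h_{\mathbf p^*}$ has $R\le v$, and hence $\alpha\le v$. Let $v\downarrow\Omega_L$ and pass to a convergent subsequence of the pairs $(\alpha,\mathbf p^*)$. The limiting weighting is nonzero, so $L$ is continuous there. $\square$

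### 3.3. Ensemble Size and Number of Calls

We call $L$ *$\Lambda$-Lipschitz* if $\|h_{\mathbf p}-h_{\mathbf q}\|\le\Lambda\|\mathbf p-\mathbf q\|$. Examples are a softmax over a finite dictionary, or a fixed number of gradient steps on a smooth model from a fixed start. In both cases $\Lambda$ can be very large.

An algorithm knows $\mathbf y,C,\nu,\Lambda$ and has access to $L$ only through calls. It must combine at most $k$ of the returned hypotheses into an ensemble with $R\le\Omega_L+\tau$.

Let $\mathcal Q(k,\Lambda)$ be the least number of calls with which a deterministic algorithm can do this for all targets and all $\Lambda$-Lipschitz learners. Let $\mathcal Q_r(k,\Lambda)$ be the same number when the calls must be made in $r$ parallel rounds.

**Theorem 3 (Size against calls).** *Fix $N\ge3$, $k\ge1$, $\tau\in(0,1]$, and $C,\nu$ with $\min(C/N,C\nu/2)\ge2N$. Let $d=\lfloor(N-2)/k\rfloor$. The following hold as $\Lambda\to\infty$.*

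*(i) If $d=0$, then $\mathcal Q_1(k,\Lambda)=O(1)$.*

*(ii) If $d=1$, then $\mathcal Q(k,\Lambda)=\Theta(\log\Lambda)$.*

*(iii) If $d\ge2$, then*
$$c\left(\frac{\Lambda}{\log^{d+3}\Lambda}\right)^{d-1}\le\mathcal Q(k,\Lambda)\le K\Lambda^{d-1}.$$

*(iv) If $d\ge1$ and $r$ is fixed, then $\mathcal Q_r(k,\Lambda)=\Theta(\Lambda^{e_r})$, where $1/e_r=d^{-1}+d^{-2}+\dots+d^{-r}$.*

The upper bounds hold for all $C$ and $\nu$. The lower bounds hold even if negative coefficients are allowed, and even if the edge of $L$ is always within a fixed $\eta>0$ of the best edge in its hypothesis set.

## 4. An Algorithm for Small Ensembles

In this section we prove the upper bounds. The algorithm calls the learner only on the $d$-dimensional faces of a coarse grid. Each member of the final ensemble comes from one such face.

### 4.1. Searching a Face

We may assume that $\Lambda\ge1$, and that $\mathbf y$ is not constant, since otherwise the empty ensemble has $R=0$. Choose $\delta>0$ so small that $\kappa=1-(N+8C)\delta$ is positive and $C/\kappa-C\le\tau/2$.

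Fix a nonempty slice $\mathcal P_v$. Identify the affine space $\{\mathbf x\mid\sum_ix_i=0,\ \langle\mathbf y,\mathbf x\rangle=v\}$ isometrically with $\mathbb R^{N-2}$, and tile it by *coarse cubes* of side $\delta$. A *face* is a $d$-dimensional face of a coarse cube that meets $\mathcal P_v$. Divide each face into $M^d$ equal *cells*, where $M$ is the power of two with $\Lambda\sqrt N\le M<2\Lambda\sqrt N$.

To *query* a grid point means to call $L$ at its Euclidean projection onto $\mathcal P_v$. The *label* of the point is the answer rounded to a fixed finite $\delta$-net $\mathcal A$ of $[-1,1]^N$. Labels of corners of one cell differ by at most $3\delta$.

Let $Z\subseteq\mathcal A$. A subcube of a face is *$Z$-fillable* if the labels on its boundary lie in $Z$ and its interior grid points can be assigned values in $Z$ so that, in each cell, all values differ by at most $3\delta$. This can be checked from the boundary labels alone. A cube that is partitioned into $Z$-fillable subcubes is itself $Z$-fillable.

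Algorithm 1 uses powers of two $M=M_0\ge M_1\ge\dots\ge M_r=1$. If $d=0$, each face is a point and is simply queried.

**Algorithm 1** The Face-Search algorithm

```
argument: targets y, parameters C, ν, size k, accuracy τ, sides M_0..M_r
returns:  an ensemble of at most k hypotheses
function FaceSearch
  for all v in {τ/2, τ, 3τ/2, ...} with P_v nonempty,
          all faces F and all subsets Z of A, in parallel
    F' := F
    for i = 1, ..., r
      split F' into subcubes of M_i cells per side
      query all grid points on their boundaries
      if a label lies outside Z, or all subcubes are Z-fillable, exit loop
      F' := a subcube that is not Z-fillable
    endfor
  endfor
  minimize (1) over every set of at most k hypotheses seen
  return the best ensemble
end
```

**Lemma 4 (Every face can be filled).** *Let $Z_F$ be the set of all labels that Algorithm 1 sees in a face $F$. Then $F$ is $Z_F$-fillable.*

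*Proof.* The search with $Z=Z_F$ sees no label outside $Z$. A single cell with labels in $Z$ is fillable. So the search reaches a step at which all subcubes of $F'$ are fillable, and then $F'$ is fillable. After the first step $F'$ is never fillable, so $F'=F$. $\square$

### 4.2. Combining the Faces

Fix a filling of each face and interpolate it multilinearly on the cells. Faces meet only in their boundaries, which carry the true labels. We thus get a continuous map $g$ on the union of the faces. Every value of $g$ on a face is within $4\delta$ of a hypothesis returned by a query in that face.

We now cover $\mathcal P_v$ by $k$ open sets, each of which can be rounded into the faces. This is the covering device of Ostrand (1965); see Dobbins (2015) for a related statement about polytopes.

Choose disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$ of positive length, and measure coordinates in units of $\delta$. The map $\psi_j$ rounds a coordinate down if its fractional part is below $I_j$, rounds it up if the fractional part is above $I_j$, and interpolates linearly on $I_j$. It is continuous and maps each coarse cube into itself.

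Let $O_j$ be the open set of points with at most $d$ fractional parts in $I_j$. These sets cover the space, since $k(d+1)>N-2$. Moreover $\psi_j$ maps $O_j\cap\mathcal P_v$ into the union of the faces. Take a partition of unity $(t_j)$ subordinate to $(O_j)$ and put

$$G(\mathbf p)=\sum_{j=1}^k t_j(\mathbf p)\,g(\psi_j(\mathbf p)),\qquad\mathbf p\in\mathcal P_v .$$

*Proof of the upper bounds in Theorem 3.* Let $v$ be the multiple of $\tau/2$ in $(\Omega_L,\Omega_L+\tau/2]$. If $\mathcal P_v$ is empty, the empty ensemble suffices. Otherwise $v\le C$, and we take $\mathbf p^*$ as in (2).

For each $j$ with $t_j(\mathbf p^*)>0$, some returned hypothesis $h_{\mathbf p_j}$ is within $4\delta$ of $g(\psi_j(\mathbf p^*))$ and was obtained by a query in a coarse cube containing $\mathbf p^*$. Projection does not increase distances, so $\|\mathbf p_j-\mathbf p^*\|_2\le\delta\sqrt N$. The edge at $\mathbf p_j$ exceeds 1, and therefore $\langle h_{\mathbf p_j},\mathbf p^*\rangle\ge1-N\delta$.

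Let $f=\sum_jt_j(\mathbf p^*)h_{\mathbf p_j}$. For $\mathbf q\in\mathcal P_v$ we have

$$\langle f,\mathbf q\rangle\ge\langle f,\mathbf p^*\rangle+\langle G(\mathbf p^*),\mathbf q-\mathbf p^*\rangle-4\delta\|\mathbf q-\mathbf p^*\|_1\ge\kappa .$$

Lemma 1 gives $R\le v/\kappa\le\Omega_L+\tau$.

The number of searches does not depend on $\Lambda$, which proves (i). For $d\ge1$, step $i$ of a search makes $O(M_{i-1}^d/M_i)$ calls. With $M_i=M/2^i$, the total is $O(\log M)$ for $d=1$ and $O(M^{d-1})$ for $d\ge2$.

For fixed $r$, put $\mu_r=1$ and $\mu_{i-1}^d=M^{e_r}\mu_i$, so that $\mu_0=M$. Let $M_i$ be the largest power of two not exceeding $\mu_i$. Then each step makes $O(M^{e_r})$ calls. $\square$

## 5. Lower Bounds

We first consider a coloring problem. Fix integers $1\le d<n$. A coloring $\chi:\mathbb Z^n\to\{1,\dots,n\}$ has *slack* $\Delta$ if $x_{\chi(x)}\ge\max_ix_i-\Delta$ for all $x$. An algorithm queries colors. It *wins* if some unit cube contains queried points of $d+1$ different colors.

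The adversary colors $x$ by the largest coordinate of $x+\gamma$, after a rescaling. It moves the shift $\gamma$ over time so that no point already queried comes near a tie of $d+1$ coordinates.

The difficulty is that neighboring points may be queried at very different times. To reconcile their colors, the adversary replays the motion of $\gamma$ in the space between them. The path of $\gamma$ is long, but we will arrange that, seen from any one point, its replay takes only polylogarithmically many steps.

### 5.1. From Paths to Colorings

The *leaders* of $z\in\mathbb R^n$ are the indices $i$ with $z_i>\max_jz_j-1$. A *path* is a continuous map $\gamma:[1,T]\to\mathbb R^n$ that is linear between consecutive integers. A closed interval $J$ is *calm for $x$* if the vectors $x+\gamma(u)$, $u\in J$, have at most $d$ leaders altogether.

A *questioner* chooses finite sets $X_1,\dots,X_T\subset\mathbb R^n$, where $X_t$ is a measurable function of $\gamma(1),\dots,\gamma(t-1)$. The path is *$(\Gamma,W)$-good* against the questioner if

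- $\|\gamma(u)\|\le\Gamma$ for all $u$, and
- for every $s$ and every $x\in X_s$, the interval $[s,T]$ is a union of at most $W$ intervals that are calm for $x$.

**Lemma 5 (Replay).** *Suppose that there is a $(\Gamma,W)$-good path against every questioner with $|X_t|\le q$ for $t=1,\dots,T$. Then every deterministic algorithm with $T$ rounds of at most $q$ queries fails to win on some coloring of slack $2(2W+3)\Gamma$.*

*Proof.* We may assume that no point is queried twice. Write $\bar x=x/(2W+3)$, and let $t(x)$ be the round in which $x$ is queried. The set $X_t$ consists of the points $\bar x$ with $t(x)=t$.

For a queried point $x$ define

$$F_x(0)=t(x),\qquad F_x(j+1)=\max\{u\le T\mid [F_x(j),u]\text{ is calm for }\bar x\}.$$

This makes sense as long as each single time from $t(x)$ on is calm. The maximum is attained because being a leader is an open condition. Put

$$\sigma(x)=\min_{x'\text{ queried}}F_{x'}(\|x-x'\|),$$

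and let $\chi(x)$ be the first index at which $\bar x+\gamma(\sigma(x))$ is largest.

These answers can be given on time. The choice $x'=x$ shows that $\sigma(x)\le t(x)$, so points queried later do not affect the minimum. Subintervals of calm intervals are calm, so by induction $\min(F_{x'}(j),t)$ depends only on the path up to time $t$. The algorithm therefore defines a questioner, which we stop if some single time fails to be calm. Take a good path against it.

Color each unqueried point by a largest coordinate. The coloring then has the stated slack. Also $F_x(W)=T$ for every queried $x$, since each step before $T$ reaches the right end of a new interval of the calm cover.

Now take a unit cube, and let $x$ minimize $\sigma$ among its queried points. Write $\sigma(x)=F_{x'}(j)$ with $j=\|x-x'\|$. We may take $j\le W$: otherwise $\sigma(x)=T$, and $x'=x$ also attains the minimum. Every queried point $x''$ of the cube satisfies

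$$F_{x'}(j)\le\sigma(x'')\le F_{x'}(j+1),\qquad\|\bar x''-\bar x'\|\le\frac{W+1}{2W+3}<\frac12 .$$

By the bound on the right, $\chi(x'')$ is a leader of $\bar x'+\gamma(\sigma(x''))$. By the bounds on the left, all the times $\sigma(x'')$ lie in one interval that is calm for $\bar x'$. So at most $d$ colors occur. $\square$

### 5.2. Construction of Good Paths

For a set $S$ of $d+1$ indices with least element $i_0$, put

$$\pi_Sz=(z_i-z_{i_0})_{i\in S\setminus\{i_0\}}\in\mathbb R^d.$$

There are at most $2^n$ such sets. Call $z$ *safe* if $\|\pi_Sz\|\ge1$ for all $S$. A safe vector has at most $d$ leaders. We use two elementary facts.

First, *if $x+\gamma(u)$ is safe along a linear piece of the path, then that piece is a union of at most $2n+1$ intervals that are calm for $x$.* Indeed, by concavity, each index is a leader on a relatively open subinterval. Cut the piece at the endpoints of these subintervals. The set of leaders is constant in the interior of each part and gains no element at its ends.

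Second, let $U$ be uniform on $[-1,1]^n$ and let $\rho>0$. Conditioning on $U_{i_0}$ shows that

$$\pi_S(z+\rho U)\text{ has a density bounded by }(2\rho)^{-d}. \tag{3}$$

In the rest of this section, $U^{(0)},U^{(1)},\dots$ are independent copies of $U$.

#### 5.2.1. *A fixed number of rounds*

Here a random path with decreasing steps is enough. The scales are those that Brânzei and Li (2022) use for fixed points.

**Lemma 6.** *Fix $r$. Against every questioner with $T=r$ and $|X_t|\le Q$ there is a $(KQ^{1/e_r},\,r(2n+1))$-good path.*

*Proof.* Let $K_0=4r^22^{n+d}$, $\rho_{r+1}=1$ and $\rho_t^d=K_0Q\rho_{t+1}$. The $\rho_t$ decrease in $t$, and $\rho_1=(K_0Q)^{1/e_r}$. Put $\gamma(t)=\sum_{i=1}^t\rho_iU^{(i)}$.

Fix $s$ and condition on all $U^{(i)}$ with $i\ne s$. This determines $X_s$. For $x\in X_s$ and a set $S$, the curve $\pi_S(x+\gamma(u))$, $u\ge s$, is a fixed curve of length at most $2r\rho_{s+1}$, translated by $\rho_s\pi_SU^{(s)}$.

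The translations that bring this curve within distance 1 of the origin are covered by $3r\rho_{s+1}$ cubes of side 4. By (3) they have probability at most $3r2^d/(K_0Q)$. Summing over $s$, $x$ and $S$ gives at most $3/4$.

Hence some path keeps every $x\in X_s$ safe from time $s$ on. The first fact above bounds $W$. $\square$

#### 5.2.2. *Unlimited adaptivity*

Let $d\ge2$. We measure how close a vector is to a tie by the potential

$$\phi(z)=\sum_S\|\pi_Sz\|^{-(d-1)}.$$

The exponent $d-1$ serves two purposes. It is locally integrable in $\mathbb R^d$, and it is the order of the solid angle that a unit obstacle subtends at a given distance.

**Lemma 7.** *Let $z,z'\in\mathbb R^n$ and $\rho>0$.*

*(i) $\mathbb E\,\phi(z+\rho U)\le2^nd\,\rho^{-(d-1)}$.*

*(ii) If $\|z-z'\|\le3\rho$, then the segment from $z$ to $z'+\rho U$ contains an unsafe point with probability at most $32^d\phi(z)$.*

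*Proof.* (i) By (3), $\Pr(\|\pi_S(z+\rho U)\|\le\theta\rho)\le\theta^d$. So each term of $\phi$ has mean at most
$$\rho^{-(d-1)}\int_0^1\theta^{-(d-1)}\cdot d\,\theta^{d-1}\,\mathrm d\theta=d\,\rho^{-(d-1)}.$$

(ii) Fix $S$. Put $a=\pi_Sz$ and $V=\pi_S(z'+\rho U-z)$, so that $\|V\|\le8\rho$. It suffices to show that $\|a+\lambda V\|<1$ for some $\lambda\in[0,1]$ with probability at most $32^d\|a\|^{-(d-1)}$. This is trivial if $\|a\|<2$.

Otherwise the event forces $\lambda\|V\|\ge\|a\|/2$. Then $V$ is within $1/\lambda\le16\rho/\|a\|$ of the line $\mathbb Ra$. Say $|a_1|=\|a\|$. It follows that $|V_1|\le8\rho$ and $|V_i-V_1a_i/a_1|\le32\rho/\|a\|$ for $i\ge2$. This region has volume $16\rho\,(64\rho/\|a\|)^{d-1}$, and (3) gives the bound. $\square$

**Lemma 8 (The main construction).** *Let $d\ge2$, $Q\ge2$ and $\ell=\lceil\log_2Q\rceil$. Against every questioner with $T=Q$ and $|X_t|\le1$ there is a $(K\ell^3Q^{1/(d-1)},\,K\ell^d)$-good path.*

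*Proof.* We may assume that $X_t=\{x_t\}$ for all $t$. Put

$$\omega=2^{n+1}10^d\ell,\qquad B=\omega^{d-1},\qquad\zeta=\frac1{4\ell\,32^d},\qquad\epsilon=\frac{\zeta}{8\ell},\qquad A=\Big(\frac{2^nd}{\epsilon}\Big)^{1/(d-1)} .$$

Let $m$ be the least integer with $B^m\ge Q$. Then $m\le\ell$ and $1\le A\le K\ell^2$.

*The tree.* Take a complete $B$-ary tree of depth $m$, with its leaves at height 0. Each node will receive an *anchor* in $\mathbb R^n$. The root receives the anchor 0 at time 0. Every other node receives its anchor at time $t$, where $t$ is the number of the first leaf below it. We let $\gamma(t)$ be the anchor of leaf $t$, and we use only the first $Q$ leaves.

An anchor at height $l$ will be within $\rho_l=A\omega^{l+1}$ of the anchor of its parent. Hence all anchors below a node of height $l$ are within $2A\omega^l$ of its own anchor. In particular
$$\|\gamma(u)\|\le2A\omega^m\le2A\omega\,Q^{1/(d-1)},$$
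which is the required bound on $\Gamma$.

We also require that anchors $a,a'$ of siblings at height $l$ satisfy

$$\|\pi_S(a-a')\|\ge10A\omega^l\quad\text{for all }S. \tag{4}$$

Suppose a new anchor is drawn by adding $\rho_lU$ to the anchor of the parent. By (3), it violates (4) with probability at most $2^nB(10/\omega)^d=1/(2\ell)$.

*Choice of the anchors.* Define

$$\Psi_t(a,l)=\sum_{s\le t}\mathbb E\,\phi\Big(x_s+a+\sum_{i<l}\rho_iU^{(i)}\Big),$$

and

$$\beta_m=0,\qquad\beta_l=\frac{\beta_{l+1}+2\epsilon}{1-1/(2\ell)} .$$

Since $(1-1/(2\ell))^m\ge1/2$, we have $\beta_0\le4\ell\epsilon=\zeta/2$. We maintain the following invariant: *a node of height $l$ that receives the anchor $a$ at time $t$ has $\Psi_t(a,l)\le\beta_l$.* It holds for the root.

Suppose that $x_t$ has just arrived. Let $a$ be the anchor and $j$ the height of the lowest ancestor of leaf $t$ that already has an anchor. At most $B^j$ points have arrived since that anchor was chosen. By Lemma 7(i), each of them contributes at most $2^nd\,\rho_{j-1}^{-(d-1)}=\epsilon B^{-j}$ to $\Psi_t(a,j)$. Hence $\Psi_t(a,j)\le\beta_j+\epsilon$.

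Consider the random candidate $\xi=a+\sum_{i<j}\rho_iU^{(i)}$ for $\gamma(t)$. Let $E$ be the event that, for some $s<t$, the segment from $x_s+\gamma(t-1)$ to $x_s+\xi$ contains an unsafe point. For $t=1$ this event is empty.

For $t>1$, leaf $t-1$ lies below the same ancestor. So $\gamma(t-1)$ is within $3\rho_{j-1}$ of $a+\sum_{i<j-1}\rho_iU^{(i)}$. Apply Lemma 7(ii) conditionally on $U^{(0)},\dots,U^{(j-2)}$. This gives

$$\Pr(E)\le32^d\,\Psi_{t-1}(\gamma(t-1),0)\le32^d\beta_0\le\epsilon/\zeta .$$

Therefore the nonnegative variable

$$Y=\sum_{s\le t}\phi(x_s+\xi)+\zeta\,\mathbf 1_E$$

has mean at most $\beta_j+2\epsilon$.

We now fix $U^{(j-1)},\dots,U^{(0)}$ in this order by the method of conditional expectations (Erdős & Selfridge, 1973). At each step the values allowed by (4) have probability at least $1-1/(2\ell)$. So some allowed value multiplies the conditional mean of $Y$ by at most $(1-1/(2\ell))^{-1}$.

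Once the anchor $a'$ at height $l$ is fixed, the conditional mean is at most $\beta_l$. It is also at least $\Psi_t(a',l)$, so the invariant is preserved. At the end $Y\le\beta_0<\zeta<1$. Thus $E$ does not occur, and $x_t+\gamma(t)$ is safe. We conclude that

$$x_s+\gamma(u)\text{ is safe for all }u\ge s. \tag{5}$$

*Counting calm intervals.* Fix $x=x_s$. Call a node of height $l$ with anchor $a$ *$S$-near* if $\|\pi_S(x+a)\|<5A\omega^l$. Call it *far* if it is $S$-near for no $S$.

The parent of an $S$-near node is $S$-near, because $5A\omega^l+2A\omega^{l+1}\le5A\omega^{l+1}$. By (4), two siblings cannot both be $S$-near. So for each $S$ there is at most one $S$-near node at each height, and at most $2^nm$ internal nodes are not far.

The time interval spanned by the leaves of a far node is calm for $x$. Indeed, during this interval the path stays within $2A\omega^l$ of $a$. So every leader $i$ has
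$$(x+a)_i>\max_{i'}(x+a)_{i'}-1-4A\omega^l\ge\max_{i'}(x+a)_{i'}-5A\omega^l .$$
A set $S$ of $d+1$ such indices would make the node $S$-near.

The leaves therefore split into at most $2^nmB$ consecutive blocks. Each block is a single leaf or the set of leaves of a far node. Consecutive blocks are joined by one linear piece of the path. By (5), each such piece within $[s,Q]$ needs at most $2n+1$ calm intervals, and each single time in $[s,Q]$ is calm. Hence $[s,Q]$ is a union of at most $(2n+2)2^nmB\le K\ell^d$ calm intervals. $\square$

### 5.3. Hard Colorings

**Theorem 9 (Hardness of finding $d+1$ colors).** *Fix $1\le d<n$. Every deterministic algorithm with at most $Q\ge2$ queries fails to win on some coloring whose slack is at most*

*(i) $KQ^{1/(d-1)}\log^{d+3}Q$, if $d\ge2$;*

*(ii) $Kn^Q$, if $d=1$;*

*(iii) $KQ^{1/e_r}$, if the queries are made in a fixed number $r$ of rounds.*

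*Proof.* For (i) combine Lemmas 5 and 8. For (iii) combine Lemmas 5 and 6.

For (ii), the decision tree of the algorithm contains at most $n^Q$ query points. Let $\gamma$ be uniform on $[-\Gamma,\Gamma]^n$ with $\Gamma=2n^{Q+2}$. For a given $x$, two coordinates of $x+\gamma$ are within 2 of each other with probability at most $n^2/\Gamma$. So some $\gamma$ avoids this at all the query points. Color every $x$ by a largest coordinate of $x+\gamma$. The slack is $2\Gamma$, and every unit cube containing a queried point has one color. $\square$

A *Sperner coloring* of $\{x\in\mathbb Z^n_{\ge0}\mid\sum_ix_i=M\}$ is a coloring with $x_{\chi(x)}>0$ for all $x$.

**Corollary 10 (Approximate Sperner).** *Fix $2\le d<n$. A deterministic algorithm that finds, in every Sperner coloring, $d+1$ points of different colors at mutual distance at most 1 needs at least $c\,(M/\log^{d+3}M)^{d-1}$ queries for large $M$.*

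*Proof.* With $d+1$ more queries we may assume that the algorithm queries its output, and so wins. A coloring of slack less than $M/n$ restricts to a Sperner coloring. Theorem 9(i) therefore gives $KQ^{1/(d-1)}\log^{d+3}Q\ge M/n$. Either $Q>M^{d-1}$, or $\log Q\le d\log M$ and the bound follows. $\square$

Searching a single $d$-dimensional face takes $O(M^{d-1})$ queries (Deng et al., 2011). So the other dimensions save at most a polylogarithmic factor.

### 5.4. Hard Base Learners

*Proof of the lower bounds in Theorem 3.* Let $n=N-1$, $\mathbf y=(1,\dots,1,0)$ and $0<\eta\le1$. Take the hypothesis set $\mathcal H=\{h\mid h_N=0,\ \|h\|_1\le1\}$. Its best edge at $\mathbf p$ is $\max_{i\le n}|p_i|$.

Let $\chi$ be a coloring of slack $\Delta$. Let $w_i:\mathbb R^n\to[0,1]$ be the multilinear interpolation of the indicator of color $i$, so that $\sum_iw_i=1$. Define

$$x(\mathbf p)=\frac{2(\Delta+2)}{\eta}\,(|p_1|,\dots,|p_n|),$$

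$$(h_{\mathbf p})_i=w_i(x(\mathbf p))\cdot\max\big(-1,\min(1,2p_i/\eta)\big)\quad(i\le n),\qquad(h_{\mathbf p})_N=0 .$$

This learner takes values in $\mathcal H$. Its Lipschitz constant is at most $(2n(\Delta+2)+2)/\eta$.

If $w_i(x(\mathbf p))>0$, then a lattice point within distance 1 of $x(\mathbf p)$ has color $i$. Hence $|p_i|\ge\max_{j\le n}|p_j|-\eta/2$, and

$$\langle h_{\mathbf p},\mathbf p\rangle\ge\sum_{i\le n}w_i(x(\mathbf p))\,(|p_i|-\eta/2)\ge\max_{j\le n}|p_j|-\eta .$$

So the learner is within $\eta$ of the best edge. An edge of at most 1 forces $\max_{j\le n}|p_j|\le2$, and thus $\Omega_L\le2n$.

A call to $L$ can be answered from the colors of the $2^n$ corners of a unit cube containing $x(\mathbf p)$. An ensemble algorithm with $q$ calls is therefore a coloring algorithm with $Q=2^nq$ queries and the same number of rounds. Choose $\chi$ by Theorem 9. Then every hypothesis returned has at most $d$ nonzero entries.

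Since $kd\le N-2<n$, any linear combination $f$ of $k$ returned hypotheses vanishes at some $i\le n$. Put $\mu=\min(C/N,C\nu/2)$. The weighting with $p_i=\mu$, $p_N=-\mu$ and all other entries zero lies in $\mathcal P$. By (1),

$$R\ge\langle\mathbf p,\mathbf y-f\rangle=\mu\ge2N>\Omega_L+\tau .$$

So an algorithm that is correct for all $\Lambda$-Lipschitz learners must have $\Lambda<(2n(\Delta+2)+2)/\eta$. The three bounds on $\Delta$ in Theorem 9 give the lower bounds in (iii), (ii) and (iv), respectively. $\square$

## 6. Conclusion

With a continuous base learner one hypothesis always suffices, and larger ensembles serve to shorten the search. We determined by how much. For $k\le N-2$, finding $k$ hypotheses is as hard as a fixed point problem in $\lfloor(N-2)/k\rfloor$ dimensions. This holds up to a constant factor for every fixed number of rounds, and up to logarithmic factors with unlimited adaptivity.

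The results concern deterministic algorithms with $N$ and $\tau$ fixed. The constants in Algorithm 1 are very large, and we do not propose it as a practical method. Three questions remain open: whether the logarithmic factors in Theorem 3(iii) can be removed, whether randomization changes the exponent, and how the number of calls depends on the accuracy.
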